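# COMMON SUBGRADIENTS IN DUAL PROBLEMS OF QUASICONVEX MAXIMISATION

Claude

*Autonomous unpublished manuscript*

We study the Rubinov–Şimşek duality for nonnegative lower semicontinuous quasiconvex functions which vanish at zero, have bounded level sets and give a strictly increasing value function. In a class of Banach spaces containing all Radon–Nikodým spaces and $L_1$, the dual problem can be restricted to common subgradients of the objective and the constraint without changing its value. Primal solutions are characterised by sequences of such subgradients. No continuity is assumed. For a Banach lattice, each of these statements holds for all such functions exactly when the lattice contains no copy of $c_0$.

**1.** Let $X$ be a real Banach space with dual $X'$. Following Rubinov and Şimşek [10], we write $Q(X)$ for the class of lower semicontinuous quasiconvex functions $q:X\to[0,+\infty]$ with $q(0)=0$, and put
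$$S_t(q)=\{x:q(x)\le t\},\qquad T_t(q)=\{x:q(x)<t\},\qquad q^*(\ell)=\sup\{1/q(x):\ell(x)>1\}.$$
A functional $\ell$ is a *subgradient* of $q$ at $x$, written $\ell\in\partial q(x)$, if $\ell(x)=1$ and $q^*(\ell)q(x)=1$.

For $f,g\in Q(X)$ and $c>0$ consider the problems
$$(P_c)\qquad f(x)\to\sup\quad\text{subject to}\quad g(x)<c,$$
$$(D_{1/d})\qquad g^*(\ell)\to\sup\quad\text{subject to}\quad f^*(\ell)<1/d,$$
where $d=\varphi(c)$ is the value of $(P_c)$. A *solution* of $(P_c)$ is a point $\bar x$ with $g(\bar x)=c$ and $f(\bar x)=d$.

Suppose that $\varphi$ is strictly increasing. Theorem 2.4 of [10] says that the dual value is $1/c$. Theorem 2.6 of [10] assumes also that $f$ is continuous and $\operatorname{cl}T_d(f)=S_d(f)$. It asserts that $\bar x$ is a solution exactly when some $\ell\in\partial f(\bar x)\cap\partial g(\bar x)$ solves the dual, that is, has $f^*(\ell)=1/d$ and $g^*(\ell)=1/c$.

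The second assertion tacitly uses some continuity of $g$ as well. On the real line take $f(x)=|x|$, and let $g(x)=|x|$ for $x\le1$ and $g(x)=x+1$ for $x>1$. Then $\varphi(c)=c$ and $\bar x=1$ solves $(P_1)$, but $g^*(1)=1/2$, so $\partial g(\bar x)$ is empty. For discontinuous functions one must therefore pass to sequences.

Let
$$\Lambda(f,g)=\{\ell:\ \ell\in\partial f(x)\cap\partial g(y)\text{ for some }x,y\in X\}$$
be the set of *common subgradients*. Our aim is to show that this set carries the whole duality, although the functions may be discontinuous and the problems may have no solutions. Theorem 5.1 restricts the dual to $\Lambda(f,g)$ and characterises primal solutions by sequences in $\Lambda(f,g)$. Besides the monotonicity of $\varphi$, it requires bounded level sets and a property (K) of the space, defined in Section 3. Theorem 5.2 shows that for Banach lattices the restriction on the space is exact. Theorem 5.3 is a local criterion with two nearly equal subgradients. It holds in every Banach space, for increasing $\varphi$ as above, under a condition on the ray through $\bar x$.

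Value formulae of the above kind go back to Thach [12, 13] and were developed by Lemaire and Volle [6], Penot [8] and Singer [11]. For pairs of convex functions the duality has been extended to critical points by Tudisco and Zhang [14] and Zhang [15]. We know of no earlier result which produces common subgradients of general quasiconvex functions in a nonreflexive space. In a reflexive space, weak compactness of the level sets makes this easy.

The closest earlier work concerns two fixed convex bodies. Edelstein and Thompson [4] found two bodies in $c_0$ with no common support functional. Borwein, Jiménez-Sevilla and Moreno [2] showed that two unit balls cannot behave in this way in a space with the convex point of continuity property. We adapt the use of points of continuity in Section 3. In our problem the sets to be supported depend on the unknown functional, and a single hyperplane has to touch both of them. Moreover, no density theorem of Bishop–Phelps type is available: even a single function on $\ell_1$ may have no subgradient in an open set on which its conjugate is positive and finite (Example 5.4).

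**2.** We begin with one function. Put
$$m_q(\ell)=1/q^*(\ell)=\inf\{q(x):\ell(x)>1\}.$$
This function is upper semicontinuous, and $m_q(\ell)\ge t$ if and only if $\ell\le1$ on $T_t(q)$. The relation $\ell\in\partial q(x)$ means that $\ell(x)=1$ and $0<q(x)=m_q(\ell)<\infty$.

We write $[A,B]$ for the closed convex hull of $A\cup B$, and $h_D(\ell)=\sup_D\ell$. A *support pair* of a closed convex set $D$ is a pair $(w,\ell)$ with $w\in D$ and $\ell(w)=h_D(\ell)=1$.

A closed convex set $A$ is called a *$q$-set* if $T_t(q)\subset A\subset S_t(q)$ for some $t\in(0,\infty)$. For example, $A_q(y)=[T_{q(y)}(q),\{y\}]$ is a $q$-set when $0<q(y)<\infty$. For every $q$-set $A$,
$$y\in A\ \Longrightarrow\ T_{q(y)}(q)\subset A.\tag{1}$$
Hence $q(y)\le m_q(\ell)$ for every support pair $(y,\ell)$ of $A$.

We use the Bishop–Phelps theorem and the following form of Ekeland's principle combined with the sum rule (see [9]).

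(E) *Let $F$ be a continuous convex function bounded below on a closed convex set $D$, let $u\in D$ and $\mu>0$. There are $w\in D$, a Fenchel subgradient $\zeta$ of $F$ at $w$ and $\chi\in X'$ with $\|\chi\|\le\mu$ such that $F(w)+\mu\|w-u\|\le F(u)$ and $\chi-\zeta$ attains its maximum over $D$ at $w$.*

**Lemma 2.1.** *Let $\ell(w)=1$ and $\varepsilon>0$. There is $\eta>0$ such that every closed convex set $D\subset\{\ell\le1\}$ with $0<\operatorname{dist}(w,D)<\eta$ has a support pair $(w',\ell')$ with*
$$\|w'-w\|<\varepsilon,\qquad\|\ell'-\ell\|<\varepsilon,\qquad\ell'(w)>1.$$

PROOF: Apply (E) to $F(u)=\ell(w-u)+2\mu\|w-u\|$, starting from a point of $D$ within $\eta$ of $w$. We obtain $w'\in D$ with
$$2\mu\|w-w'\|\le F(w')\le(\|\ell\|+2\mu)\eta$$
and a functional $\xi=\ell+2\mu\psi+\chi$ which attains its maximum over $D$ at $w'$. Here $\|\psi\|\le1$, $\psi(w-w')=\|w-w'\|$ and $\|\chi\|\le\mu$. Thus $\xi(w-w')\ge\mu\|w-w'\|>0$. If first $\mu$ and then $\eta$ are taken small enough, $\ell'=\xi/\xi(w')$ has the required properties. ∎

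**Lemma 2.2.** *Let $p,q\in Q(X)$, let $B_0$ be a $q$-set on which $p$ is finite, and let $(y_0,\ell_0)$ be a support pair of $B_0$ with $q(y_0)>0$. Every norm neighbourhood of $(y_0,\ell_0)$ contains a pair $(y,\ell)$ with*
$$y\in B_0,\qquad\ell\in\partial q(y),\qquad m_p(\ell)\le p(y).$$

PROOF: The set
$$\Gamma=\{(y,\ell)\in B_0\times X':\ \ell(y)=1,\ 0<q(y)\le m_q(\ell)\}$$
contains $(y_0,\ell_0)$. It is open in a closed subset of $X\times X'$, so it is a Baire space. It suffices to prove that the relatively open sets
$$\Gamma_n=\{(y,\ell)\in\Gamma:\ m_q(\ell)<q(y)+1/n,\ m_p(\ell)<p(y)+1/n\}$$
are dense in $\Gamma$.

Let $(y,\ell)\in\Gamma$ and $t=q(y)$. There are $q$-sets $D\subset A_q(y)$ at arbitrarily small positive distance from $y$. Indeed, if $y\in\operatorname{cl}T_t(q)$, take $D=S_\sigma(q)$ with $\sigma\uparrow t$. Otherwise take $D=[T_t(q),\{\theta y\}]$ with $\theta\uparrow1$; a functional separating $y$ from $T_t(q)$ also separates it from $D$.

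Since $A_q(y)\subset B_0\cap\{\ell\le1\}$, Lemma 2.1 and (1) give pairs $(y',\ell')\in\Gamma$ arbitrarily near $(y,\ell)$ with $\ell'(y)>1$. The last inequality implies $m_q(\ell')\le q(y)$ and $m_p(\ell')\le p(y)$. By lower semicontinuity of $q$ and $p$ at $y$, these pairs belong to $\Gamma_n$ when $y'$ is near enough to $y$. ∎

**3.** Next we describe the spaces in which two functions can be treated together.

**Definition 3.1.** The space $X$ has *property* (K) if it carries a vector topology $\tau$, finer than the weak topology and coarser than the norm topology, with the following properties.

(K1) If a $\tau$-open set $V$ meets a bounded convex set $C$, then there are $\tau$-open sets $V'\subset V$ for which $V'\cap C$ is nonempty and has arbitrarily small diameter.

(K2) For every decreasing sequence of nonempty bounded convex sets $C_n$ there is a $\tau$-Cauchy net which is eventually in each $C_n$.

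Recall that $X$ has the *convex point of continuity property* if each nonempty closed bounded convex set has a point at which its weak and norm topologies agree. Spaces with the Radon–Nikodým property are of this kind.

**Proposition 3.2.** *The following spaces have property* (K):

(a) *spaces with the convex point of continuity property;*

(b) *closed subspaces of order continuous Banach lattices, provided that the subspace contains no copy of $c_0$.*

*In particular every Banach lattice containing no copy of $c_0$, such as $L_1$, has property* (K).

PROOF: (a) Take the weak topology. In (K1) we may assume $V$ convex, and use a point of continuity of $\operatorname{cl}(V\cap C)$. For (K2), choose $a_n\in C_n$ and pass to a subnet which converges weak* in $X''$.

(b) Let $L$ be the lattice. Let $\tau$ be generated by the weak topology and the unbounded norm topology [3], in which $x_\alpha\to0$ means that $\|\,|x_\alpha|\wedge u\|\to0$ for every $u\in L_+$.

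Suppose that (K1) fails for $S=V\cap C$. Then there is $\delta>0$ such that every $\tau$-neighbourhood of any $x\in S$ contains a point of $S$ at distance more than $\delta$ from $x$. Choose inductively $x_n\in S$ so that $v_n=x_n-x_{n-1}$ satisfies
$$\|v_n\|>\delta,\qquad\sum_{j<n}\|\,|v_j|\wedge|v_n|\,\|<2^{-n}.$$
The inequality
$$\sum_{k\le n}|v_k|\le\Big|\sum_{k\le n}v_k\Big|+2\sum_{j<k\le n}|v_j|\wedge|v_k|$$
holds for real numbers, as one sees by singling out the largest term. Hence it holds in $L$, and all sums $\sum_{k\le n}\pm v_k$ have norm at most $\operatorname{diam}S+2$. So $\sum v_k$ is weakly unconditionally Cauchy and divergent. By the Bessaga–Pełczyński theorem [1], $X$ contains $c_0$, a contradiction.

For (K2) choose $a_n\in C_n$. The band $L_0$ generated by these vectors has a weak unit. It can therefore be identified with an ideal of $L_1(\nu)$, for a probability measure $\nu$, with continuous inclusion [7, Theorem 1.b.14]. By Komlós' theorem [5], the arithmetic means of some subsequence of $(a_n)$ converge almost everywhere. So do the means $b_n\in C_n$ of its terms numbered $n+1,\dots,2n$.

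Let $u\in L_+$, and let $u_0$ be its component in $L_0$. The elements $\sup_{j,k\ge n}(|b_j-b_k|\wedge u_0)$ of $L_0$ decrease to zero, so they tend to zero in norm. Thus $(b_n)$ is Cauchy in the unbounded norm topology, and a subnet converging weak* in $X''$ is $\tau$-Cauchy.

Finally, a Banach lattice without $c_0$ is order continuous [7, Theorem 1.c.4]. ∎

In the rest of this section $X$ has property (K). Call $w\in C$ a *continuity point* of $C$ if its relative $\tau$-neighbourhoods in $C$ can have arbitrarily small diameter.

The continuity points of a closed bounded convex set $C$ are $\tau$-dense in it. To see this, use (K1) to choose, inside a given $\tau$-open set meeting $C$, $\tau$-open sets $V_n$ meeting $C$ with $\operatorname{cl}_\tau V_{n+1}\subset V_n$ and $\operatorname{diam}(V_n\cap C)<1/n$. By completeness the sets $V_n\cap C$ have a common point.

Let $(D_n)$ be a decreasing sequence of sets. We say that it is *small at* $w$ if $w\in\operatorname{cl}D_n$ for all $n$, and for each $\varepsilon>0$ there are $n$ and a $\tau$-neighbourhood $V$ of $w$ with $\operatorname{diam}(V\cap D_n)<\varepsilon$.

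**Lemma 3.3.** *Let $(A_n)$ and $(B_n)$ be decreasing sequences of nonempty closed convex sets, with $A_1$ bounded.*

(i) *If $(A_n+B_n)$ is small at $w$, then $w\in\bigcap A_n+\bigcap B_n$.*

(ii) *If $B_1$ is bounded, $([A_n,B_n])$ is small at $w$ and $w\notin A_1\cup B_1$, then $w=\lambda x+(1-\lambda)y$ with $0<\lambda<1$, $x\in\bigcap A_n$ and $y\in\bigcap B_n$.*

PROOF: (i) Apply (K2) to the closed convex sets
$$C_k=\{u\in A_k:\operatorname{dist}(w-u,B_k)\le1/k\}$$
to obtain a net $(u_\alpha)$. Given $\varepsilon$, take $n$ and $V$ as in the definition of smallness, and a $\tau$-neighbourhood $O$ of zero with $w+O+O\subset V$. Choose $k\ge n$ such that $O$ contains the ball of radius $2/k$.

For late $\alpha,\beta$ we have $u_\alpha,u_\beta\in C_k$ and $u_\alpha-u_\beta\in O$. Take $b\in B_k$ with $\|u_\beta+b-w\|<2/k$. Both $u_\alpha+b$ and $u_\beta+b$ lie in $V\cap(A_n+B_n)$, so $\|u_\alpha-u_\beta\|<\varepsilon$. Hence the net converges in norm to a point $u\in\bigcap C_k$. Then $u\in\bigcap A_n$ and $w-u\in\bigcap B_n$.

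(ii) Write $w=\lim(\lambda_nx_n+(1-\lambda_n)y_n)$ with $x_n\in A_n$, $y_n\in B_n$ and $\lambda_n\in[0,1]$. Let $\lambda$ be a cluster point of $(\lambda_n)$. Since $w\notin A_1\cup B_1$, we have $0<\lambda<1$. Now apply (i) to $\lambda A_n$ and $(1-\lambda)B_n$. ∎

**Lemma 3.4.** *Let $(w,\ell)$ be a support pair of a closed bounded convex set $D$, let $V$ be a $\tau$-neighbourhood of $w$ and let $\varepsilon>0$. Then $D$ has a support pair $(w',\ell')$ such that $w'\in V$ is a continuity point of $D$ and $\|\ell'-\ell\|<\varepsilon$.*

PROOF: For $0<\mu<\|\ell\|$ consider the Bishop–Phelps cone $M=\{k:\ell(k)+\mu\|k\|\le0\}$. The set $C=\operatorname{cl}(D+M)$ has interior points, and $C_0=C\cap\{\ell\ge0\}$ is bounded.

Choose a $\tau$-neighbourhood $O$ of zero with $w+O+O\subset V$, and $\delta\in(0,1)$ such that $O$ contains the ball of radius $\delta/\mu$. Take a continuity point $z\in w+O$ of $C_0$ with $\ell(z)>1-\delta$. It is also a continuity point of $C$.

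If $z$ is interior to $C$, translation and scaling show that $\tau$ agrees with the norm topology on bounded sets. In that case $(w,\ell)$ itself will do.

Otherwise some $\xi\ne0$ attains its maximum over $C$ at $z$. Lemma 3.3(i) gives $z=w'+k$ with $w'\in D$ and $k\in M$. We have $\mu\|k\|\le\ell(w')-\ell(z)<\delta$, so $w'\in V$. Since $D+k\subset C$, the point $w'$ is a continuity point of $D$, and it maximises $\xi$ over $D$.

Also $\xi\le0$ on $M$. Now $M$ is the polar cone of the weak* compact ball with centre $\ell$ and radius $\mu$, and this ball does not contain zero. By the bipolar theorem we may scale $\xi$ so that $\|\xi-\ell\|\le\mu$. Then $\xi(w')=h_D(\xi)\to1$ as $\mu\to0$, and we take $\ell'=\xi/\xi(w')$ with $\mu$ small. ∎

**4.** In this section $X$ has property (K), and $f,g\in Q(X)$ have *bounded level sets*: $S_t(f)$ and $S_t(g)$ are bounded for all finite $t$. We fix positive numbers $c_1,d_1$ such that
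$$T_{c_1}(g)\subset Z:=S_{d_1}(f),$$
and put $U=\{\ell:h_Z(\ell)<1\}$. The set $U$ is open and convex, and
$$\ell\in U,\ \ell(u)=1\ \Longrightarrow\ f(u)>d_1,\ g(u)\ge c_1.\tag{2}$$

**Proposition 4.1.** *Let $A_0$ be an $f$-set, $B_0$ a $g$-set and $W$ an open subset of $U$. Suppose that $[A_0,B_0]$ has a support pair $(w_0,\ell_0)$ with $w_0\notin A_0\cup B_0$ and $\ell_0\in W$. Then $W$ meets $\partial f(x)\cap\partial g(y)$ for some $x\in A_0$ and $y\in B_0$.*

PROOF: A *state* $(A,B,w,\ell,V,N)$ consists of

- an $f$-set $A\subset A_0$ and a $g$-set $B\subset B_0$;
- a support pair $(w,\ell)$ of $[A,B]$ in which $w$ is a continuity point;
- a $\tau$-open set $V\ni w$ disjoint from $A\cup B$, and a norm open set $N$ with $\ell\in N\subset W$.

Closed convex sets are $\tau$-closed, so a state exists by Lemma 3.4.

1\. Let a state and $0<\varepsilon<\min(c_1,d_1)$ be given. We construct a state $(A',B,w',\ell',V',N')$ with $A'\subset A$, $V'\subset V$ and $N'\subset N$ such that
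$$m_f(\zeta)<f(u)+\varepsilon\quad\text{whenever }\zeta\in N'\text{ and }V'\cap[\{u\},B]\ne\emptyset.\tag{3}$$

Put
$$s=\inf\{\sigma>0:\ w\in[A\cap S_\sigma(f),B]\}.$$
Lemma 3.3(ii), applied to $A\cap S_{s+1/n}(f)$ and $B$, gives $w=\lambda x+(1-\lambda)y$ with $0<\lambda<1$, $x\in A$, $y\in B$ and $f(x)\le s$. Necessarily $\ell(x)=\ell(y)=1$. So $f(x)>d_1$ by (2), and $f(x)=s$ by the definition of $s$. By (1), $T_s(f)\subset A$, and hence
$$w\notin[S_\sigma(f),B]\qquad(0<\sigma<s).\tag{4}$$

We claim that there are $f$-sets $A'\subset A$ for which $\operatorname{dist}(w,[A',B])$ is positive and arbitrarily small. Let $E=[T_s(f),B]$. If $w\in E$, take $A'=S_\sigma(f)$ with $\sigma\uparrow s$ and use (4). If $w\notin E$, take $A'=[T_s(f),\{\theta x\}]$ with $\theta\uparrow1$. In this case $[A',B]=\operatorname{conv}(E\cup\{\theta x\})$, and $w$ is not in this set because $\ell(\theta x)<1=\ell(w)$ and $\ell\le1$ on $E$. Its distance from $w$ is at most $(1-\theta)\|x\|$. This proves the claim.

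Put
$$V'=V\setminus[S_{s-\varepsilon}(f),B],\qquad N'=\{\zeta\in N:\zeta(x)>1\}.$$
By (4), $V'$ is a $\tau$-open neighbourhood of $w$. For a suitable $A'$, Lemma 2.1 gives a support pair $(w_1,\ell_1)$ of $[A',B]$ with $w_1\in V'$, $\ell_1\in N$ and $\ell_1(w)>1$. Since $\ell_1(y)\le1$, we get $\ell_1(x)>1$, that is, $\ell_1\in N'$. Lemma 3.4 now gives a support pair $(w',\ell')\in V'\times N'$ of $[A',B]$ in which $w'$ is a continuity point.

For $\zeta$ and $u$ as in (3) we have $m_f(\zeta)\le f(x)=s$ and $f(u)>s-\varepsilon$. So (3) holds. The same construction works with the roles of $(f,A)$ and $(g,B)$ exchanged.

2\. Apply this step to $f$ and $g$ alternately, with $\varepsilon_n\to0$. We obtain states $(A_n,B_n,w_n,\ell_n,V_n,N_n)$ with decreasing sets. Shrinking $V_n$ and $N_n$ at each stage preserves (3), so we may arrange that
$$\operatorname{cl}_\tau V_{n+1}\subset V_n,\quad\operatorname{diam}(V_n\cap[A_n,B_n])<1/n,\quad\operatorname{cl}N_{n+1}\subset N_n,\quad\operatorname{diam}N_n<1/n.$$
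Then $w_n\to w$ and $\ell_n\to\ell$ in norm, where $w\in V_n\cap[A_n,B_n]$ and $\ell\in N_n$ for all $n$. In particular $\ell\in W$ and $\ell(w)=1$.

By Lemma 3.3(ii), $w=\lambda x+(1-\lambda)y$ with $0<\lambda<1$, $x\in\bigcap A_n$ and $y\in\bigcap B_n$. Since $\ell\le1$ on both intersections, $\ell(x)=\ell(y)=1$. By (1), $T_{f(x)}(f)\subset\bigcap A_n$, so $f(x)\le m_f(\ell)$. Property (3) with $u=x$ and $\zeta=\ell$ gives the reverse inequality. As $d_1<f(x)<\infty$, we have $\ell\in\partial f(x)$. Likewise $\ell\in\partial g(y)$. ∎

The next result starts from a hyperplane which touches a level set of $g$ only.

**Proposition 4.2.** *Let $G\subset X'$ be weak\* open and convex, and let $W=G\cap U$. Let $B_0$ be a $g$-set contained in $S_r(f)$, where $r<\infty$. Suppose that $B_0$ has a support pair whose functional lies in $W$, and that $h_{S_r(f)}(\omega)<1$ for some $\omega\in W$. Then $W$ meets $\partial f(x)\cap\partial g(y)$ for some $x\in X$ and $y\in B_0$.*

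PROOF: By (2) and Lemma 2.2, with $q=g$ and $p=f$, there are $y\in B_0$ and $\ell\in W\cap\partial g(y)$ such that $s:=m_f(\ell)\le f(y)$. Note that $s\ge d_1$. If $s=f(y)$, then $\ell\in\partial f(y)$ and we are done. Assume that $s<f(y)$.

1\. There is a decreasing sequence of $f$-sets $A_n$ such that
$$Z\subset A_n\subset T_{f(y)}(f),\qquad h_{A_n}(\ell)>1,\qquad\ell\le1\text{ on }A_\infty=\bigcap A_n.$$
If $\ell\le1$ on $S_s(f)$, take $A_n=S_{s_n}(f)$, where $s<s_n<f(y)$ and $s_n\downarrow s$. Otherwise $\ell(u)>1$ for some $u\in S_s(f)$, and so $s>d_1$. In this case take $A_n=[T_s(f),\{\theta_nu\}]$, where $\theta_n\le1$ decreases strictly to $1/\ell(u)$.

Write $A^\circ=\{\zeta:h_A(\zeta)\le1\}$. Since $y\notin A_\infty$, some $\psi_0\in A_\infty^\circ$ has $\psi_0(y)>1$. For small $\theta>0$ the functional $(1-\theta)\ell+\theta\psi_0$ lies in $A_\infty^\circ\cap G$ and exceeds $1$ at $y$. By the bipolar theorem, $\bigcup A_n^\circ$ is weak* dense in $A_\infty^\circ$. Hence for some $A=A_n$ there is
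$$\psi\in A^\circ\cap G\quad\text{with}\quad\psi(y)>1.$$

2\. Put $B=A_g(y)\subset B_0$ and $D=[A,B]\subset S_r(f)$. Since $\ell\le1$ on $B$ and $\psi\le1$ on $A$, a point at which both $\ell$ and $\psi$ exceed $1$ lies outside $A\cup B$. Such points exist in $D$: move slightly from $y$ towards a point of $A$ where $\ell>1$. Therefore
$$\kappa=\sup_{u\in D}\frac{\min(\ell(u),\psi(u))-1}{1-\omega(u)}$$
is positive. It is finite because $D$ is bounded and $h_D(\omega)<1$. The functionals
$$\ell_1=\frac{\ell+\kappa\omega}{1+\kappa},\qquad\psi_1=\frac{\psi+\kappa\omega}{1+\kappa}$$
belong to $W$, and the concave function $F=\min(\ell_1,\psi_1)$ has supremum $1$ on $D$.

Apply (E) to $-F$. For each $\mu>0$ we obtain $w\in D$ with $F(w)>1-\mu$, and a functional $\xi=\xi_0+\chi$ attaining its maximum over $D$ at $w$. Here $\xi_0$ is a convex combination of $\ell_1$ and $\psi_1$, $\xi_0(w)=F(w)$ and $\|\chi\|\le\mu$.

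The segment joining $\ell_1$ and $\psi_1$ is a compact subset of the open set $W$. So $\xi(w)>0$ and $\xi/\xi(w)\in W$ for small $\mu$. Moreover, for small $\mu$,
$$\min(\ell(w),\psi(w))>1+\kappa(1-h_D(\omega))-\mu(1+\kappa)>1,$$
and thus $w\notin A\cup B$. Proposition 4.1 applies to $A$, $B$ and the support pair $(w,\xi/\xi(w))$. ∎

**5.** We return to $(P_c)$. If $\varphi$ is strictly increasing on $(0,\infty)$, then it is finite and positive there. It is continuous from the left by its definition. Moreover,
$$T_c(g)\subset T_{\varphi(c)}(f),\qquad S_t(g)\subset S_{\varphi(t')}(f)\quad(t<t').\tag{5}$$

**Theorem 5.1.** *Let $X$ have property* (K). *Let $f,g\in Q(X)$ have bounded level sets, and let $\varphi$ be strictly increasing on $(0,\infty)$. Let $c>0$ and $d=\varphi(c)$.*

(i) *The dual value is unchanged when only common subgradients are admitted:*
$$\sup\{g^*(\ell):\ \ell\in\Lambda(f,g),\ f^*(\ell)<1/d\}=1/c.$$

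(ii) *A point $\bar x$ solves $(P_c)$ if and only if there are $\ell_n\in\Lambda(f,g)$ which are asymptotically subgradients at $\bar x$,*
$$\ell_n(\bar x)\to1,\qquad f^*(\ell_n)f(\bar x)\to1,\qquad g^*(\ell_n)g(\bar x)\to1,$$
*and which asymptotically solve the dual,*
$$f^*(\ell_n)\to1/d,\qquad g^*(\ell_n)\to1/c.$$

PROOF: (i) If $f^*(\ell)<1/d$, then $\ell\le1$ on $T_d(f)\supset T_c(g)$, so $g^*(\ell)\le1/c$.

Conversely, let $c'>c$. There is $x_0$ with $g(x_0)<c'$ and $f(x_0)>d$. We use Section 4 with
$$c_1=c,\quad d_1=d,\quad G=X',\quad B_0=S_{g(x_0)}(g),\quad r=\varphi(c'),\quad\omega=0.$$
The open set $\{\xi:\xi(x_0)>1>h_Z(\xi)\}$ is nonempty. By the Bishop–Phelps theorem it contains a functional $\xi$ which attains its maximum over $B_0$. Then $\xi/h_{B_0}(\xi)$ lies in $U$ and is the functional of a support pair of $B_0$.

Proposition 4.2 gives $\ell\in U\cap\partial f(x)\cap\partial g(y)$ with $g(y)<c'$. By (2), $f(x)>d$. Thus $f^*(\ell)<1/d$ and $g^*(\ell)>1/c'$. Now let $c'\downarrow c$.

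(ii) The stated limits imply $f(\bar x)=d$ and $g(\bar x)=c$.

Conversely, let $\bar x$ be a solution. Fix $c_1\in(0,c)$ and $\varepsilon>0$, and put
$$d_1=\varphi(c_1),\qquad G=\{\ell:1<\ell(\bar x)<1+\varepsilon\},\qquad W=G\cap U.$$
Every $\ell\in W$ satisfies $d_1\le m_f(\ell)\le d$ and $c_1\le m_g(\ell)\le c$. Since $d_1\to d$ as $c_1\uparrow c$, it suffices to find a common subgradient in $W$.

For $d_1\le r<d$ we have $\bar x\notin S_r(f)$. Separation and scaling give $\omega_r\in W$ with $h_{S_r(f)}(\omega_r)<1$. In particular $W$ is nonempty. For $q=f$ and for $q=g$ we have the following alternative.

(A) *The function $m_q$ equals $q(\bar x)$ throughout $W$.* Then every $\ell\in W$ is a subgradient of $q$ at $y=\bar x/\ell(\bar x)$. Indeed, $q(y)\le q(\bar x)$ by quasiconvexity. For $\theta>1$ near $1$ we have $\theta\ell\in W$ and $\theta\ell(y)>1$, so $q(y)\ge m_q(\theta\ell)=q(\bar x)$.

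(B) *We have $m_q(\ell)<t<q(\bar x)$ for some $\ell\in W$ and some $t$.* Put $B_0=S_t(q)$. By (5), $B_0\subset S_r(f)$ for some $r\in[d_1,d)$, and so
$$h_{B_0}(\omega_r)<1<h_{B_0}(\ell).$$
Hence $h_{B_0}=1$ at some point of the segment joining $\omega_r$ and $\ell$, which lies in $W$. The Bishop–Phelps theorem and a normalisation give a support pair of $B_0$ whose functional lies in $W$.

If (B) holds for $g$, Proposition 4.2 gives a common subgradient in $W$. If (A) holds for $g$, it is enough to find a subgradient of $f$ in $W$. Such a subgradient is supplied either by (A) for $f$, or by (B) for $f$ together with (2) and Lemma 2.2. ∎

**Theorem 5.2.** *Let $X$ be a Banach lattice, or a closed subspace of an order continuous Banach lattice. The following are equivalent:*

(a) *$X$ contains no copy of $c_0$;*

(b) *assertion* (i) *of Theorem 5.1 holds for all $f,g,c$ satisfying its hypotheses on the functions;*

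(c) *assertion* (ii) *of Theorem 5.1 holds for all such $f,g,c$.*

*Both* (b) *and* (c) *fail in every Banach space containing $c_0$.*

PROOF: By Proposition 3.2 and Theorem 5.1, (a) implies (b) and (c).

Let $X$ contain $c_0$, and identify a closed subspace of $X$ with $c_0\times\mathbb R^2$. As in [4], we use the fact that only finitely supported elements of $\ell_1$ attain their norm on $c_0$. Put $v(u)=\sum_{n\ge1}2^{-n}u_n$ for $u\in c_0$. Let $f$ and $g$ be the Minkowski gauges, on $X$, of the closed bounded convex sets
$$E_f=\{(u,\eta,\rho):0\le\eta\le2,\ \|u\|_\infty\le2\sqrt\eta,\ 0\le\rho\le1+2\sqrt\eta\},$$
$$E_g=\{(u,\eta,\rho):0\le\eta\le1,\ \|u\|_\infty\le\sqrt\eta,\ 0\le\rho\le1+\sqrt\eta+v(u)\}.$$
Then $f\le g$, and $f(\bar x)=g(\bar x)=1$ at $\bar x=(0,0,1)$. Hence $\varphi(c)=c$ and $\bar x$ solves $(P_1)$. Also $f^*=h_{E_f}$ and $g^*=h_{E_g}$, and a common subgradient $\ell$ attains both of these suprema.

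Let $(\xi,a,b)$ be the restriction of such an $\ell$ to the subspace, and suppose that $b>0$. For fixed $\eta$, the suprema of $\ell$ over the two sets are
$$b+2\sqrt\eta\,(\|\xi\|_1+b)+a\eta\qquad\text{and}\qquad b+\sqrt\eta\,(\|\xi+bv\|_1+b)+a\eta.$$
Each exceeds $b$ for small $\eta>0$, so both maxima occur at points with $\eta>0$. Then $\xi$ and $\xi+bv$ both attain their norms and are finitely supported, which is impossible.

Thus $\ell(\bar x)=b\le0$ for every common subgradient, and (ii) fails. Since $b\le0$, the supremum $h_{E_g}(\ell)$ may be taken over $E_g\cap\{\rho=0\}$. Twice this set lies in $E_f$, so $g^*(\ell)\le f^*(\ell)/2$. The supremum in (i) is therefore at most $1/(2c)$. ∎

We do not know an intrinsic description of all Banach spaces in which the conclusions of Theorem 5.1 hold. If the two subgradients may differ slightly, there is a criterion in every Banach space, and both points of contact can be taken near $\bar x$.

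**Theorem 5.3.** *Let $X$ be any Banach space, let $f,g\in Q(X)$, and let $\varphi$ be strictly increasing on $(0,\infty)$. Let $c>0$ and $d=\varphi(c)$, and suppose that $\theta\bar x\notin\operatorname{cl}T_d(f)$ for all $\theta>1$. Then $\bar x$ solves $(P_c)$ if and only if there are $x_n\to\bar x$, $y_n\to\bar x$, $\ell_n\in\partial f(x_n)$ and $\ell_n'\in\partial g(y_n)$ such that*
$$f(x_n)\to f(\bar x),\quad g(y_n)\to g(\bar x),\quad f^*(\ell_n)\to1/d,\quad g^*(\ell'_n)\to1/c,\quad\frac{\|\ell_n-\ell_n'\|}{\|\ell_n\|}\to0.$$

PROOF: Sufficiency follows from the definition of a subgradient.

Let $\bar x$ be a solution and let $\varepsilon>0$ be small. Separating $(1+\varepsilon^2)\bar x$ from $\operatorname{cl}T_d(f)$, we find $\psi$ with $\psi(\bar x)=1$ and $\psi\le1+\varepsilon^2$ on $A_f(\bar x)$. By (5), $A_g(\bar x)\subset A_f(\bar x)$.

Let $q$ be $f$ or $g$. Apply (E) to $-\psi$ on $A_q(\bar x)$, starting at $\bar x$, with $\mu=\varepsilon$. We obtain a point $w$ with $\|w-\bar x\|\le\varepsilon$ and $1\le\psi(w)\le1+\varepsilon^2$. We also obtain $\xi$ with $\|\xi-\psi\|\le\varepsilon$ which attains its maximum over $A_q(\bar x)$ at $w$. Since $\|\psi\|\ge1/\|\bar x\|$,
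$$\|\xi/\xi(w)-\psi\|\le C\varepsilon\|\psi\|,$$
where $C$ depends only on $\|\bar x\|$.

For small $\varepsilon$ we have $q(w)>0$. Lemma 2.2 then replaces $(w,\xi/\xi(w))$ by an arbitrarily near pair $(z,\ell)$ with $z\in A_q(\bar x)$ and $\ell\in\partial q(z)$. As $\varepsilon\to0$ we have $z\to\bar x$. Since $q(z)\le q(\bar x)$, lower semicontinuity gives $q(z)\to q(\bar x)$. The subgradients obtained for $f$ and for $g$ are both within $O(\varepsilon)\|\psi\|$ of $\psi$, which proves the last limit. ∎

If $f$ is continuous, every solution satisfies the condition on the ray. In that case the $\ell_n$ are bounded, since they are eventually at most $1$ on the open set $T_{d/2}(f)$. A weak* cluster point $\ell$ has $\ell(\bar x)=1$ and $\ell\le1$ on $T_d(f)\supset T_c(g)$. If also $g(\theta\bar x)\to c$ as $\theta\downarrow1$, then $m_f(\ell)=d$ and $m_g(\ell)=c$. In Banach spaces we thus recover Theorem 2.6 of [10], with the missing condition on $g$ supplied and without the assumption $\operatorname{cl}T_d(f)=S_d(f)$. The example in the proof of Theorem 5.2 shows that one cannot require $\ell_n=\ell_n'$ in Theorem 5.3.

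**Example 5.4.** (a) On $L_2(0,\infty)$ define $q$ by $S_t(q)=L_2(0,t)$, and take $f=g=q$. Then $\varphi(c)=c$ and every $(P_c)$ has solutions. For $0<t<\infty$ the set $T_t(q)$ is a dense linear subspace of $S_t(q)$, so a functional bounded above on it vanishes on $S_t(q)$. Thus $q$ has no subgradients. Neither the boundedness in Theorem 5.1 nor the condition on the ray in Theorem 5.3 can be omitted.

(b) On $\ell_1$ define $q$ by $S_t(q)=\{x:\sum_n|x_n|/a_n(t)\le1\}$ for $t>0$, where $a_n(t)=t+\min\{2,\,n\max(t-1,0)\}$. Then $q\in Q(\ell_1)$ has bounded level sets. Suppose that all coordinates of $\ell\in\ell_\infty$ lie in $[0.4,0.6]$. Then $h_{S_1(q)}(\ell)\le0.6$, while $h_{S_t(q)}(\ell)\ge1.2$ for every $t>1$. So $q^*(\ell)=1$, but $\ell$ is not a subgradient at any point. Theorem 5.1 therefore cannot be strengthened to norm density of the common subgradients, even for $f=g$.

Geometrically, the criterion of [10] concerns a hyperplane which supports two nested level sets at a common point. Without continuity this hyperplane may not exist, and without a solution there is no such point. Under the hypotheses of Theorem 5.1 there are still hyperplanes which touch one level set of $f$ and one of $g$, at levels arbitrarily near $d$ and $c$. When a solution exists, they can be chosen to cross the ray through it arbitrarily near that solution.
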